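\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\cir}{\operatorname{circ}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fr}{\mathcal{F}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\QUIC}{{\sc QUIC}\xspace}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{The Worst-Case Rate of Free-Set Newton Methods\\ for Sparse Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

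\begin{document}
\maketitle

\begin{abstract}
The \QUIC algorithm for the $\ell_1$-regularized Gaussian maximum likelihood estimator restricts each Newton step to a free set of variables, which it rebuilds in every iteration. We determine what this restriction costs. If the solution has condition number $\kappa$, then in the worst case \QUIC needs $\Theta(\kappa^2\log(1/\epsilon))$ exactly computed Newton steps to bring the objective gap from $1$ to $\epsilon$. This is the rate of the proximal gradient method; without the restriction, $O(\log\log(1/\epsilon))$ steps suffice. We then show that the method can be accelerated with no momentum term, by leaving each variable in the free set for $\tau$ iterations. For every $\tau$, the worst-case count becomes $\Theta((\kappa+\kappa^2/\tau)\log(1/\epsilon))$. The gain comes from remembering variables that were tried and stayed at zero: remembering all past supports does not improve the rate. The same trade-off holds for working-set methods for the Lasso.
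\end{abstract}

\section{Introduction}

A standard way to learn a Gaussian graphical model from few samples is to minimize the negative log-likelihood plus an $\ell_1$ penalty on the inverse covariance matrix \citep{BEA08,FHT08}. With $p$ nodes this program has about $p^2/2$ unknowns, most of which are typically zero at the optimum. The \QUIC algorithm of \citet{HSDR13} exploits this sparsity. It takes proximal Newton steps, but a step may move only the \emph{free} variables, namely those that are nonzero or violate their optimality condition. The free set is discarded after each step and computed afresh. Hsieh et al.\ show that convergence is still quadratic in the limit, since the free set eventually contains the support of the solution.

Their theorem does not say how long this takes. For the unrestricted proximal Newton method the corresponding count is known: once the objective gap is at most $1$, a further $O(\log\log(1/\epsilon))$ steps reduce it to $\epsilon$, whatever the dimension and the conditioning \citep{TKC15}. This suggests a question: \emph{how many Newton steps does the free set cost, and how much of that cost is due to discarding it?}

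We answer both parts up to constant factors. For $\tau\in\{1,2,\dots,\infty\}$, let \emph{\QUIC with memory $\tau$} be the method that takes its Newton step over the union of the last $\tau$ free sets. The original algorithm is the case $\tau=1$. Let $\mathcal T_\tau(\kappa,\epsilon)$ be the largest number of iterations this method needs to reach objective gap $\epsilon$, over all problems, of any dimension, whose solution has condition number at most $\kappa$, and over all starting points with gap at most $1$.

\begin{theorem}\label{thm:main}
For all $\kappa\ge16$, $0<\epsilon\le1/4$ and $1\le\tau\le\infty$,
\[
\mathcal T_\tau(\kappa,\epsilon)=\Theta\left(\Big(\kappa+\frac{\kappa^2}{\tau}\Big)\log\frac1\epsilon\right).
\]
The implied constants depend only on the two line search parameters.
\end{theorem}

The Hessian at the solution has condition number up to $\kappa^2$. So in the worst case \QUIC converges only as fast as a gradient method, although it solves a full Lasso problem in each iteration. On our examples this happens while every unit step is accepted and all iterates are arbitrarily close to the solution in operator norm. A memory of $\tau\le\kappa$ iterations divides the count by $\tau$. At $\tau=\kappa$ the count is that of an accelerated gradient method, and longer memory does not improve it. The choice $\tau=\infty$ attains this rate without knowledge of $\kappa$.

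Section~\ref{sec:background} sets up the problem and discusses earlier work. Section~\ref{sec:method} describes the method and three properties of its steps, from which Section~\ref{sec:upper} derives the upper bound. Section~\ref{sec:lower} constructs the worst-case instances. Section~\ref{sec:lasso} treats other $\ell_1$-regularized problems.

{\sc Notation.} Vectors are bold and matrices are capitalized. We write $\langle X,Y\rangle=\tr(X^TY)$, with norm $\|\cdot\|_F$, and $\|\cdot\|_2$ for the operator norm. For $X\succ0$, $\cond(X)$ is the ratio of its extreme eigenvalues and $\|D\|_X=\|X^{-1/2}DX^{-1/2}\|_F$. The matrix $X_J$ agrees with $X$ on the index set $J$ and is zero elsewhere. The function $\sign$ acts entrywise, with $\sign(0)=0$, and $\oplus$ is the block-diagonal sum.

\section{Background and Related Work}\label{sec:background}

Let $S\succeq0$ be a $p\times p$ matrix with positive diagonal. Let $\lambda_{ij}=\lambda_{ji}\ge0$ be weights that are positive for $i\ne j$. The problem is
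\begin{equation}\label{eq:problem}
\min_{X\succ0}\ f(X)=g(X)+h(X),\quad g(X)=-\log\det X+\tr(SX),\quad h(X)=\sum_{i,j}\lambda_{ij}|X_{ij}|.
\end{equation}
It has a unique minimizer $X^*$, and each level set of $f$ lies in $\{mI\preceq X\preceq MI\}$ for some $m,M>0$ \citep[Theorem~1 and Lemma~3]{HSDR13}. With $W=X^{-1}$, the gradient of $g$ is $S-W$ and its Hessian is the map $D\mapsto WDW$. Since $-\nabla g(X^*)\in\partial h(X^*)$,
\begin{equation}\label{eq:bregman}
f(X)-f(X^*)\ \ge\ g(X)-g(X^*)-\langle\nabla g(X^*),X-X^*\rangle=\sum_i(\mu_i-1-\log\mu_i),
\end{equation}
where the $\mu_i$ are the eigenvalues of $(X^*)^{-1}X$. The Hessian is at least $M^{-2}$ on $\{X\preceq MI\}$, so the same inequality gives
\begin{equation}\label{eq:growth}
\|X-X^*\|_F^2\le2M^2\big(f(X)-f(X^*)\big)\qquad\text{if }X,X^*\preceq MI.
\end{equation}

Several methods for \eqref{eq:problem} that update all variables have explicit rates. The proximal gradient method contracts by a factor $1-2/(1+M^2/m^2)$ when its iterates stay between $mI$ and $MI$ \citep{GRRMW12}. Proximal Newton methods converge locally quadratically \citep{LSS14}, and \citet{TKC15} use self-concordance to bound their iteration count by $O(f(X_0)-f(X^*)+\log\log(1/\epsilon))$. \citet{ST16} give global sublinear rates for inexact quasi-Newton versions.

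Less is known when the variables are selected. \citet{HSDR13} place \QUIC in the block coordinate framework of \citet{TY09} and analyze it asymptotically. Similar selection rules appear in \citet{YHL12} and \citet{ZYDR14}. For working-set methods, which solve each restricted problem, the classical guarantee is finite termination \citep{BJMO12}. \citet{JG18} and \citet{MGS18} choose the working set from dual information, which lets them include variables that are not yet violated. Exponential lower bounds are known for the active-set method that pivots along edges \citep{BDHM25}, and, on abstract cubes, for the process that optimizes over all improving coordinates at once \citep{SS05}. These bounds are in terms of the dimension. We know of no earlier lower bound for \QUIC in terms of conditioning, and of no accelerated upper bound for a free-set rule.

Our proofs borrow from several sources. The upper bound is a quantitative form of the observation of \citet{Cla95} that every set of violators contains part of the optimal basis. That orthogonality between successive gradients can produce acceleration goes back to \citet{NY83}. The $\Omega(\kappa)$ part of the lower bound uses the classical tridiagonal quadratic \citep{NY83,Nes04}. The $\Omega(\kappa^2/\tau)$ part needs a new construction. In it a rotating signal keeps a profitable move pending, in the spirit of the policy iteration examples of \citet{Fri09} and \citet{Fea10}.

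\section{Free Sets with Memory}\label{sec:method}

The free set of a matrix $X\succ0$ is
\[
\Fr(X)=\{(i,j):X_{ij}\ne0\ \text{ or }\ |\nabla_{ij}g(X)|>\lambda_{ij}\}.
\]
Fix $0<\sigma<1/2$ and $0<\beta<1$. Iteration $t=0,1,\dots$ of \QUIC with memory $\tau$ has three steps.
\begin{enumerate}
\item Let $J_t$ be the union of the sets $\Fr(X_s)$ over $\max(0,t-\tau+1)\le s\le t$.
\item Compute the Newton direction, the symmetric matrix
\begin{equation}\label{eq:newton}
D_t=\arg\min_{\supp D\subseteq J_t}\ \langle\nabla g(X_t),D\rangle+\tfrac12\|D\|_{X_t}^2+h(X_t+D).
\end{equation}
\item Set $X_{t+1}=X_t+\alpha D_t$ for the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that $X_t+\alpha D_t\succ0$ and
\begin{equation}\label{eq:armijo}
f(X_t+\alpha D_t)\le f(X_t)+\sigma\alpha\delta_t,\qquad \delta_t=\langle\nabla g(X_t),D_t\rangle+h(X_t+D_t)-h(X_t).
\end{equation}
\end{enumerate}
Only the first step differs from the original method. As in the original analysis, \eqref{eq:newton} is solved exactly. We write
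\[
e_t=f(X_t)-f(X^*),\qquad\rho_t=\|D_t\|_{X_t},\qquad N_t=\Fr(X_t)\setminus J_{t-1},\qquad r_t=\|X^*_{N_t}\|_F .
\]
For $t\ge1$, the set $N_t$ holds the newly freed variables, and $r_t$ measures how much of the solution they carry. The analysis rests on three properties.
\begin{enumerate}
\item[P1.] Each iteration takes the unit step or lowers $f$ by a constant.
\item[P2.] After a unit step, the newly freed variables account for the remaining gap, up to the error of the quadratic model.
\item[P3.] No variable is newly freed twice in $\tau$ consecutive iterations.
\end{enumerate}

\subsection{The Step Size}

Put $\bar\rho=1-\frac1{2(1-\sigma)}\in(0,\frac12)$. Call iteration $t$ \emph{short} if $\rho_t\le\bar\rho$, and \emph{long} otherwise. The first property is the usual self-concordance estimate.

\begin{lemma}[Property P1]\label{lem:step}
A short iteration has $\alpha=1$ and $e_t-e_{t+1}\ge\sigma\rho_t^2$. A long iteration has $e_t-e_{t+1}\ge c_1:=\sigma\beta\bar\rho^2/(1+\bar\rho)$.
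\end{lemma}
\begin{proof}
For a Newton direction restricted to any index set, $\delta_t\le-\rho_t^2$ \citep[Lemma~2]{HSDR13}. Let $0<\alpha\le\min\{1,1/(\rho_t+1-\bar\rho)\}$. Then $1-\alpha\rho_t\ge\alpha(1-\bar\rho)>0$, so $X_t+\alpha D_t\succ0$. Apply $d-\log(1+d)\le d^2/(2(1-|d|))$ to the eigenvalues of $\alpha X_t^{-1/2}D_tX_t^{-1/2}$, and use the convexity of $h$:
\[
f(X_t+\alpha D_t)-f(X_t)\le\alpha\delta_t+\frac{\alpha^2\rho_t^2}{2(1-\alpha\rho_t)}\le\alpha\delta_t+(1-\sigma)\alpha\rho_t^2\le\sigma\alpha\delta_t .
\]
Hence a short iteration accepts $\alpha=1$, and a long one accepts some $\alpha\ge\beta/(1+\rho_t)$. In both cases the decrease is at least $\sigma\alpha\rho_t^2$.
\end{proof}

\subsection{The Newly Freed Variables}

In this subsection we assume that $X^*$ and all iterates lie between $mI$ and $MI$, and we put $\bar\kappa=M/m$.

\begin{lemma}[Property P2]\label{lem:gap}
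If iteration $t-1$ is short, then
\begin{equation}\label{eq:gap}
e_t\le2\sqrt2\,\bar\kappa\,\rho_{t-1}^2\sqrt{e_t}+\frac{\rho_tr_t}m .
\end{equation}
\end{lemma}
\begin{proof}
Let $W=X_{t-1}^{-1}$ and $\hat D=W^{1/2}D_{t-1}W^{1/2}$. Since $X_t=X_{t-1}+D_{t-1}$, the error of the model gradient is
\[
E=\nabla g(X_t)-\nabla g(X_{t-1})-WD_{t-1}W=-W^{1/2}\hat D^2(I+\hat D)^{-1}W^{1/2}.
\]
As $\|\hat D\|_F=\rho_{t-1}\le1/2$, we get $\|E\|_F\le2\rho_{t-1}^2/m$.

Define $V$ to be zero on $J_{t-1}$, and elsewhere put
\[
V_{ij}=\sign(\nabla_{ij}g(X_t))\max\{|\nabla_{ij}g(X_t)|-\lambda_{ij},0\}.
\]
Then $V$ is supported on $N_t$, and $E_{J_{t-1}}+V\in\partial f(X_t)$. On $J_{t-1}$ this inclusion is the optimality condition for $D_{t-1}$. Elsewhere it holds because $X_t$ vanishes there. By convexity,
\[
e_t\le\langle E_{J_{t-1}}+V,X_t-X^*\rangle\le\|E\|_F\|X_t-X^*\|_F+\|V\|_F\,r_t .
\]
With \eqref{eq:growth}, the first summand gives the first term of \eqref{eq:gap}. For the second, the optimality condition for $D_t$ implies
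$|\nabla_{ij}g(X_t)+(X_t^{-1}D_tX_t^{-1})_{ij}|\le\lambda_{ij}$ on $J_t\supseteq N_t$. Therefore $\|V\|_F\le\|X_t^{-1}D_tX_t^{-1}\|_F\le\rho_t/m$.
\end{proof}

Memory enters the upper bound only through the next lemma.

\begin{lemma}[Property P3]\label{lem:disjoint}
For every $s\ge0$ and every integer $1\le k\le\tau$, the sets $\Fr(X_s),N_{s+1},\dots,N_{s+k}$ are pairwise disjoint, and
\[
r_{s+1}^2+\dots+r_{s+k}^2\le2M^2e_s .
\]
\end{lemma}
\begin{proof}
If $s\le j<t\le s+k$, then $\Fr(X_j)\subseteq J_{t-1}$, so $N_t$ misses $\Fr(X_j)$. Since $N_j\subseteq\Fr(X_j)$, the sets are disjoint. The matrix $X_s$ vanishes outside $\Fr(X_s)$. Hence the sum is at most $\|X_s-X^*\|_F^2$, and \eqref{eq:growth} applies.
\end{proof}

\section{Convergence Analysis}\label{sec:upper}

We first give a bound for an arbitrary starting point.

\begin{theorem}\label{thm:upper}
Suppose that $X^*$ and all iterates lie between $mI$ and $MI$, and let $\bar\kappa=M/m$. For $0<\epsilon\le e_0$, \QUIC with memory $\tau$ reaches $e_t\le\epsilon$ within
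\[
O\left(e_0+\bar\kappa\sqrt{e_0}+\Big(\bar\kappa+\frac{\bar\kappa^2}\tau\Big)\log\frac{2e_0}\epsilon\right)
\]
iterations.
\end{theorem}
\begin{proof}
The gaps are nonincreasing. Fix $e>0$ and suppose that $e/2<e_t\le e$ for $a\le t\le a+n+1$. We bound $n$. Iterations $a,\dots,a+n$ lower $f$ by at most $e/2$ in total. By Lemma~\ref{lem:step}, at most $e/(2c_1)$ of them are long, and the short ones satisfy
\begin{equation}\label{eq:budget}
\sum\rho_t^2\le e/(2\sigma).
\end{equation}
Split $\{a+1,\dots,a+n\}$ into at most $1+n/\tau$ intervals of length at most $\tau$. Lemma~\ref{lem:disjoint} gives
\begin{equation}\label{eq:mass}
r_{a+1}^2+\dots+r_{a+n}^2\le2M^2e\,(1+n/\tau).
\end{equation}
By Lemma~\ref{lem:gap}, each $t\in\{a+1,\dots,a+n\}$ is of one of three kinds.
\begin{enumerate}
\item Iteration $t-1$ or iteration $t$ is long. There are at most $e/c_1$ such $t$.
\item Both are short, and the first term of \eqref{eq:gap} is at least $e_t/2$. Then $\rho_{t-1}^2\ge\sqrt e/(8\bar\kappa)$. By \eqref{eq:budget} there are at most $4\bar\kappa\sqrt e/\sigma$ such $t$.
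\item Both are short, and $\rho_tr_t\ge me/4$. Summing this and applying the Cauchy--Schwarz inequality with \eqref{eq:budget} and \eqref{eq:mass}, we find at most $4\bar\kappa\sqrt{(1+n/\tau)/\sigma}$ such $t$.
\end{enumerate}
The last count is at most $4\bar\kappa/\sqrt\sigma+n/2+8\bar\kappa^2/(\sigma\tau)$. Adding the three counts yields
\[
n=O(e+\bar\kappa\sqrt e+\bar\kappa+\bar\kappa^2/\tau).
\]
Now sum over the levels $e=2^{-j}e_0>\epsilon$. The first two terms form geometric series.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The function $\mu-1-\log\mu$ exceeds $1$ outside $[1/7,4]$. If $e_0\le1$, then \eqref{eq:bregman} gives $X^*/7\preceq X_t\preceq4X^*$ for all $t$. So Theorem~\ref{thm:upper} applies with $\bar\kappa\le28\kappa$.
\end{proof}

Memory enlarges the subproblems by a factor of at most $\tau$. Suppose that each $\Fr(X_t)$ has at most $k$ elements, that $e_0\le1$ and that $\tau\le\kappa$. Then the total size of all subproblems is $O(k\kappa^2\log(1/\epsilon))$, regardless of $\tau$, while the bound on the number of $p\times p$ inversions falls by the factor $\tau$.

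\section{Worst-Case Instances}\label{sec:lower}

We build slow examples for quadratic programs and then transfer them to \eqref{eq:problem}. The transfer must be economical. If the quadratic were placed in one row of $X$, a Hessian of condition number $Q$ would in general require $\cond(X^*)$ of order $Q$. We need order $\sqrt Q$, and we obtain it by splitting a circulant Hessian evenly between the two factors of $D\mapsto WDW$.

\subsection{Circulant Quadratic Programs}

Let $\Gamma$ be a finite abelian group. For $\mathbf a\in\R^\Gamma$, the \emph{circulant} $\cir(\mathbf a)$ has entries $a_{i-j}$, for $i,j\in\Gamma$. Circulants commute. They are closed under products, transposes and, when positive definite, real powers. For a circulant $B$,
\[
B\cir(\mathbf a)=\cir(B\mathbf a),\qquad\langle\cir(\mathbf a),\cir(\mathbf a')\rangle=|\Gamma|\,\mathbf a^T\mathbf a'.
\]

\begin{definition}\label{def:program}
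A \emph{$Q$-program} is a problem in $\bz=(\bx,\by)\in\R^\Gamma\times\R^\Gamma$ of the form
\[
F^*=\min\{F(\bz):\bz\ge0,\ \supp\bz\subseteq\mathcal I\},\qquad F(\bz)=\tfrac12\bz^T\begin{pmatrix}H_x&B\\B^T&H_y\end{pmatrix}\bz-\bb^T\bz+\mathrm{const}.
\]
Here $\mathcal I$ is any set of coordinates and $\supp\bb\subseteq\mathcal I$. The blocks are circulants, $H_x$ and $H_y$ are positive definite with condition number at most $Q$, and $16B^TH_x^{-1}B\preceq H_y$.
\end{definition}

The violators of a feasible point are $\viol\bz=\{i\in\mathcal I:\nabla_iF(\bz)<0\}$.

\begin{definition}\label{def:run}
Let $\bz_0,\dots,\bz_T$ be feasible, and let $I_t$ be the union of the sets $\supp\bz_s\cup\viol\bz_s$ over $\max(0,t-\tau+1)\le s\le t$. The sequence is a \emph{$\tau$-run} if
\begin{enumerate}
\item[(R1)] for $t\le T$ and $i\in\mathcal I$, we have $\nabla_iF(\bz_t)=0$ if and only if $i\in\supp\bz_t$;
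\item[(R2)] for $t<T$, we have $\supp\bz_{t+1}\subseteq I_t$ and $I_t\cap\viol\bz_{t+1}=\emptyset$.
\end{enumerate}
The run is \emph{$q$-slow} if $F(\bz_t)-F^*\ge0.9\,q^{2t}(F(\bz_0)-F^*)>0$ for all $t\le T$.
\end{definition}

Conditions (R1) and (R2) say that $\bz_{t+1}$ minimizes $F$ over the feasible points supported on $I_t$, with strict complementarity.

\subsection{Embedding in the Log-Determinant Program}

\begin{proposition}\label{prop:embed}
Suppose that a $Q$-program has a $q$-slow $\tau$-run $\bz_0,\dots,\bz_T$. Then there are an instance of \eqref{eq:problem}, with $S\succ0$, equal weights $\lambda_{ij}=\lambda$ and $\cond(X^*)\le4\sqrt Q$, and a starting point with $e_0\le1$, for which \QUIC with memory $\tau$ satisfies
\[
e_t\ge\tfrac12q^{2t}\qquad(0\le t\le T).
\]
\end{proposition}
\begin{proof}
\emph{The two factors.} Multiplying $\bx$ and $\by$ by positive scalars preserves runs, so we may assume $I\preceq H_x,H_y\preceq QI$. Let $R=H_x^{-1/2}BH_y^{-1/2}$, so that $\|R\|_2\le1/4$. Let $A=H_x^{1/4}\oplus H_y^{1/4}$, and put
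\[
W_1=A\begin{pmatrix}I&2R\\2R^T&I\end{pmatrix}A,\qquad W_2=A\begin{pmatrix}I&I/2\\I/2&I\end{pmatrix}A .
\]
Both have spectrum in $[\frac12,\frac32\sqrt Q]$. Let $Z(\bz)=\cir(\bx)\oplus\cir(\by)$. Since circulants commute, the two diagonal blocks of $W_1Z(\bz)W_2$ are
\begin{equation}\label{eq:blocks}
\cir(H_x\bx+B\by)\qquad\text{and}\qquad\cir(B^T\bx+H_y\by).
\end{equation}

\emph{The instance.} Take $p=4|\Gamma|$ and $\lambda=1/(4p)$, and define
\[
\bar W=W_1\oplus W_2,\qquad\bar X=\bar W^{-1},\qquad\Li(\bz)=\begin{pmatrix}0&Z(\bz)\\Z(\bz)^T&0\end{pmatrix}.
\]
Each coordinate of $\bz$ occupies $2|\Gamma|$ entries of $\Li(\bz)$, which we call its \emph{copies}. Let $\mathcal A$ be the set of copies of coordinates in $\mathcal I$, and let $\mathcal P=\supp\bar X$. These two sets are disjoint. Let $\Xi$ equal $\sign(\bar X)$ on $\mathcal P$, $1$ on $\mathcal A$, and $0$ elsewhere. For $\eta>0$ put
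\[
S=\bar W-\lambda\Xi-\eta\Li(\bb),\qquad X_0=\bar X+\eta\Li(\bz_0).
\]
From now on $\eta\to0$ with everything else fixed. Since $\|\lambda\Xi\|_2\le1/4$, we have $S\succ0$ for small $\eta$.

Let $\Psi(Y)=\frac12\langle Y,\bar WY\bar W\rangle-\langle\Li(\bb),Y\rangle$. Uniformly for bounded symmetric $Y$,
\begin{equation}\label{eq:expand}
\nabla g(\bar X+\eta Y)=-\lambda\Xi+\eta\nabla\Psi(Y)+O(\eta^2).
\end{equation}
By \eqref{eq:blocks}, and because $\bar W$ is block diagonal,
\begin{equation}\label{eq:match}
\nabla\Psi(\Li(\bz))\ \text{ is zero on }\mathcal P\text{ and equals }\nabla_iF(\bz)\text{ on the copies of }i\in\mathcal I .
\end{equation}
Likewise $\Psi(\Li(\bz))=2|\Gamma|F(\bz)+\mathrm{const}$.

\emph{The iterates.} Write $X_t=\bar X+\eta Y_t$. We show by induction on $t\le T$ that $Y_t\to\Li(\bz_t)$ and that, for small $\eta$, the support of $X_t$ consists of $\mathcal P$ and the copies of $\supp\bz_t$. This holds for $t=0$. Assume it up to some $t<T$.

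Outside $\mathcal P\cup\mathcal A$ the gradient \eqref{eq:expand} is $O(\eta)$, so those entries are not free. On a copy of $i\notin\supp\bz_s$, where $s\le t$, the gradient at $X_s$ has absolute value $\lambda-\eta(\nabla_iF(\bz_s)+o(1))$. By (R1), this entry is free exactly when $i\in\viol\bz_s$. Thus $J_t$ consists of $\mathcal P$ and the copies of $I_t$.

Let $\mathcal K$ be the cone of symmetric matrices that are supported on $J_t$ and nonnegative on $\mathcal A$. In \eqref{eq:newton}, substitute $X_t+D=\bar X+\eta Y$, replace $h$ by the linear function $\lambda\langle\Xi,\cdot\rangle$, and restrict $Y$ to $\mathcal K$. Drop the constant term and divide by $\eta^2$. By \eqref{eq:expand}, the resulting objective is a quadratic in $Y$ whose coefficients tend to those of the strictly convex quadratic $\Psi$. Its minimizer $Y'$ therefore tends to the minimizer of $\Psi$ on $\mathcal K$. By \eqref{eq:match}, (R1) and (R2), that minimizer is $\Li(\bz_{t+1})$.

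The gradient at $Y'$ converges as well. It is therefore positive on the copies of $I_t\setminus\supp\bz_{t+1}$ for small $\eta$, and so $Y'$ vanishes there. At these entries, the gradient of the smooth part of \eqref{eq:newton} is $-\lambda$ plus a positive $O(\eta)$ term, which lies in $[-\lambda,\lambda]$. At all other entries of $J_t$ it equals $-\lambda\Xi=-\lambda\sign(\bar X+\eta Y')$. These are the optimality conditions of the true subproblem \eqref{eq:newton}. Hence $D_t=\eta(Y'-Y_t)$. Since $\rho_t=O(\eta)$, Lemma~\ref{lem:step} gives $\alpha=1$, and $Y_{t+1}=Y'$. This completes the induction.

\emph{The gaps.} Let $\bz^*$ solve the $Q$-program, and let $\hat X=\bar X+\eta\Li(\bz^*)$. By \eqref{eq:expand} and \eqref{eq:match}, $f$ has a subgradient of norm $O(\eta^2)$ at $\hat X$. The function $f$ is convex, and it is strongly convex near $\bar X$ uniformly in $\eta$. Hence $X^*=\hat X+O(\eta^2)$ and $f(\hat X)-f(X^*)=O(\eta^4)$. In particular $\cond(X^*)\to\cond(\bar X)\le3\sqrt Q$. At $\hat X$ and at each $X_t$ the penalty $h$ equals $\lambda\langle\Xi,\cdot\rangle$. Integrating \eqref{eq:expand} therefore gives
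\[
e_t=2|\Gamma|\,\eta^2\big(F(\bz_t)-F^*+o(1)\big).
\]
Fix $\eta$ so small that all of the above holds, $\cond(X^*)\le4\sqrt Q$, $e_0\le1/4$, and $e_t\ge0.8\,q^{2t}e_0$ for $t\le T$.

Finally, take the block-diagonal sum of $\lfloor1/e_0\rfloor$ replicas of $S$, and likewise of $X_0$. Entries between different replicas have zero value and zero gradient, so they are never free. Problem \eqref{eq:newton} separates, and \eqref{eq:armijo} accepts the same steps. The condition number is unchanged, and all gaps are multiplied by $\lfloor1/e_0\rfloor$. The initial gap is now in $[3/4,1]$, which proves the claim.
\end{proof}

\subsection{A Program That Is Slow for Every Memory}

The classical tridiagonal example gives the term that does not depend on $\tau$.

\begin{lemma}\label{lem:chain}
For $0<q<1$, $T\ge1$ and $1\le\tau\le\infty$, some $Q$-program with $Q=4/(1-q)^2$ has a $q$-slow $\tau$-run $\bz_0,\dots,\bz_T$.
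\end{lemma}
\begin{proof}
Let $n>T$ and $\Gamma=\Z_{2n+1}$, and let $U$ be the cyclic shift. Take $H_x=(1+q^2)I-q(U+U^T)$, whose spectrum lies in $[(1-q)^2,4]$. Take $H_y=I$ and $B=0$. Allow only the coordinates $x_1,\dots,x_{2n}$, and let the linear term of $F$ be $-x_1+\zeta\sum_ix_i$. For $\zeta=0$, the minimizer over the first $k$ coordinates and its value are
\[
x_i=q^{i-1}\frac{1-q^{2(k+1-i)}}{1-q^{2k+2}}>0,\qquad F_k=-\frac12+\frac{(1-q^2)q^{2k}}{2(1-q^{2k+2})}.
\]
The gradient is negative at coordinate $k+1$ and zero beyond it. As $n\to\infty$, the ratio $(F_{n+t}-F_{2n})/(F_n-F_{2n})$ tends to $q^{2t}$. Fix $n$ so that it exceeds $0.9\,q^{2t}$ for all $t\le T$. A small $\zeta>0$ preserves all these strict inequalities and makes the gradient positive beyond coordinate $k+1$. The minimizers for $k=n,\dots,n+T$ then form the required run, with $I_t=\{1,\dots,n+t+1\}$.
\end{proof}

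\subsection{A Program That Exploits Forgetting}

With finite memory, the same rate $q$ is possible with $Q$ of order $\tau/(1-q)$ in place of $1/(1-q)^2$.

\begin{proposition}\label{prop:clock}
Let $0.99\le q<1$, $T\ge1$ and $1\le\tau<\infty$. Put $\ell=\tau+1$ and $K=144000/(1-q^2)$. Some $Q$-program with $Q=K\ell$ has a $q$-slow $\tau$-run $\bz_0,\dots,\bz_T$.
\end{proposition}

The variables form a sequence of \emph{blocks}, each with $\ell$ coordinates called \emph{phases}. A stiff penalty ties the phases of a block together, so the block can rise to its optimal value only when all of them are free. At any time one further variable, a \emph{pulse}, is nonzero. It moves the violation of every distant block onto a single phase. The next pulse uses the next phase, and the previous phase returns to being satisfied without ever leaving zero. Since $\ell=\tau+1$, one phase is always forgotten just as the last is freed. Only the nearest block escapes the pulse, so one block rises per iteration.

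\subsubsection*{The construction}

Let $n=T+\lceil3/(1-q^2)\rceil$ and $\Gamma=\Z_{2n+4}\times\Z_\ell$. Let $U$ be the shift on $\Z_{2n+4}$, with $(U\mathbf a)_v=a_{v-1}$. On $\R^\ell$, let $P$ be the orthogonal projection onto the constant vectors, and let $P^\perp=I-P$. Put $G=30\sum_{j=2}^{n+1}q^jU^j$ and
\begin{align*}
H_x&=I\otimes\big(\tfrac1\ell P+KP^\perp\big),\\
B&=\tfrac1{12}(U-U^T)\otimes P-G\otimes P^\perp,\\
H_y&=\tfrac12I\otimes(I+\ell P)+\tfrac{16}K\,G^TG\otimes P^\perp .
\end{align*}
These matrices satisfy Definition~\ref{def:program}. On the range of $I\otimes P$ we have $16B^TH_x^{-1}B\preceq\frac{4\ell}9I\preceq H_y$. On the range of $I\otimes P^\perp$, the matrix $16B^TH_x^{-1}B$ is the second term of $H_y$. Clearly $\cond(H_x)=K\ell$. Since $\|G\|_2\le30/(1-q)$, we have $16\|G\|_2^2/K\le K/2$, and so $\cond(H_y)\le\max\{1+\ell,1+K\}\le K\ell$.

Write $[u]$ for $u\bmod\ell$. The set $\mathcal I$ consists of the block coordinates $x_{v\phi}$, for $-1\le v\le n+1$ and $\phi\in\Z_\ell$, and of the pulses $y_u:=y_{(u,[u])}$, for $0\le u\le n$. Let $s_v=\frac1\ell\sum_\phi x_{v\phi}$ and $d_{v\phi}=x_{v\phi}-s_v$. We choose the linear and constant terms so that, on these coordinates,
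\begin{align*}
F={}&\sum_v\Big[\tfrac12(s_v-q^v)^2+\tfrac K2\sum_\phi d_{v\phi}^2\Big]+\sum_u\Big[\tfrac12y_u^2+\tfrac1{12}y_u\big(\tfrac12q^u-s_{u-1}+s_{u+1}\big)\Big]\\
&-30\sum_{v\ge u+2}q^{v-u}y_u\,d_{v[u]}+\tfrac12\sum_{u,u'}\nu_{uu'}y_uy_{u'},
\end{align*}
where $\nu_{uu'}=\frac{16}K(G^TG)_{uu'}P^\perp_{[u][u']}$. No term wraps around the cycle, since $u+j\le2n+1$ for every pulse $u$ and every lag $j$ of $G$. For the same reason,
\begin{equation}\label{eq:nu}
\nu_{uu}\ge0,\qquad|\nu_{uu'}|\le\frac{16\cdot900}{K(1-q^2)}\,q^{|u-u'|}=\frac1{10}\,q^{|u-u'|}.
\end{equation}
With $y_u=0$ for $u\notin\{0,\dots,n\}$, the partial derivatives are
\begin{align}
\frac{\partial F}{\partial x_{v\phi}}&=\frac1\ell\Big(s_v-q^v+\frac{y_{v-1}-y_{v+1}}{12}\Big)+Kd_{v\phi}-30\sum_{u\le v-2}q^{v-u}y_u\Big(\mathbf 1_{\phi=[u]}-\frac1\ell\Big),\label{eq:dx}\\
\frac{\partial F}{\partial y_u}&=y_u+\frac1{12}\Big(\frac{q^u}2-s_{u-1}+s_{u+1}\Big)+\sum_{u'}\nu_{uu'}y_{u'}-30\sum_{v\ge u+2}q^{v-u}d_{v[u]} .\label{eq:dy}
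\end{align}
At the point with $x_{v\phi}=q^v$ and $\by=0$, the derivative \eqref{eq:dx} vanishes, and \eqref{eq:dy} equals $\frac1{12}q^u(\frac12-q^{-1}+q)>0$. This point is therefore optimal, and $F^*=0$.

\subsubsection*{The trajectory}

For $0\le t\le T$ let
\[
\Phi_t=\{[j]:\max(0,t-\tau)\le j<t\}.
\]
This set has $k=\min(t,\tau)<\ell$ elements and does not contain $[t]$. Define
\[
\gamma=\frac k{k+K\ell(\ell-k)},\qquad\pi_t=\frac{q^t}{12}\cdot\frac{q^{-1}-\frac12-\gamma q}{1+\nu_{tt}-(1+\gamma)/144},\qquad w=q^{t+1}-\frac{\pi_t}{12}.
\]
Here $0\le\gamma\le1/K$. The last fraction in $\pi_t$ has numerator in $[0.49,0.52]$ and denominator in $[0.99,1.1]$. Consequently
\begin{equation}\label{eq:pi}
q^t/30<\pi_t<q^t/20,\qquad0<w<q^{t+1}.
\end{equation}
The point $\bz_t$ is defined as follows.
\begin{itemize}
\item The pulse $y_t$ equals $\pi_t$. All other pulses are zero.
\item Each block $v\le t$ is constant with value $q^v$, except that block $t-1$ has value $q^{t-1}+\pi_t/12$.
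\item Block $t+1$ equals $\ell\gamma w/k$ on $\Phi_t$ and is zero elsewhere, so that $s_{t+1}=\gamma w$. For $t=0$ the whole block is zero.
\item All later blocks are zero.
\end{itemize}

\begin{lemma}\label{lem:signs}
The point $\bz_t$ satisfies (R1). Its violators are the pulse $y_{t+1}$, the phases of block $t+1$ outside $\Phi_t$, and phase $[t]$ of every block $v\ge t+2$.
\end{lemma}
\begin{proof}
\emph{Blocks.} The last sum in \eqref{eq:dx} is zero for $v\le t+1$. For $v\le t$ the remaining terms vanish by the choice of $s_v$.

Let $v=t+1$. For $\phi\in\Phi_t$, the derivative is
\begin{equation}\label{eq:front}
\frac{\gamma w-w}\ell+K\gamma w\,\frac{\ell-k}k=0,
\end{equation}
by the choice of $\gamma$. For $\phi\notin\Phi_t$ it is $(\gamma w-w)/\ell-K\gamma w<0$.

Let $v\ge t+2$. For $\phi\ne[t]$ the derivative is $q^v(30q^{-t}\pi_t-1)/\ell$, which is positive by \eqref{eq:pi}. For $\phi=[t]$ it is $-q^v/\ell-30q^{v-t}\pi_t(1-1/\ell)<0$.

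\emph{Pulses.} Only block $t+1$ can have a nonzero $d_{v\phi}$. So at $u=t$ the derivative \eqref{eq:dy} is
\[
(1+\nu_{tt})\pi_t+\frac1{12}\Big(\frac{q^t}2-q^{t-1}-\frac{\pi_t}{12}+\gamma w\Big),
\]
which is zero by the choice of $\pi_t$.

We have $|d_{t+1,\phi}|\le w/K$ for every $\phi$. On $\Phi_t$ this follows from \eqref{eq:front}, and elsewhere from $\gamma\le1/K$. The last sum in \eqref{eq:dy} is nonzero only for $u\le t-1$. Thus \eqref{eq:nu} and \eqref{eq:pi} give, for $u\ne t$,
\[
12q^{-u}\frac{\partial F}{\partial y_u}=\frac12-q^{-u}(s_{u-1}-s_{u+1})+\xi_u,\qquad|\xi_u|\le\frac{12}{200}+\frac{360}K<0.07 .
\]
For $u=t+1$ we have $q^{-u}(s_{u-1}-s_{u+1})=q^{-1}$, so the derivative is negative. The same quantity is at most $q^{-1}-q$ for $u\le t-1$, is at most $1/(qK)$ for $u=t+2$, and is zero for $u\ge t+3$. All three values are below $0.03$, so these derivatives are positive.
\end{proof}

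\begin{proof}[Proof of Proposition~\ref{prop:clock}]
By Lemma~\ref{lem:signs}, the set $I_t$ contains all of the blocks $v\le t+1$. In each later block it contains exactly the phases in $\Phi_{t+1}$. It contains $y_{t+1}$ and no later pulse. Hence $\supp\bz_{t+1}\subseteq I_t$. The violators of $\bz_{t+1}$ are $y_{t+2}$ and certain phases of the blocks $v\ge t+2$. All these phases lie outside $\Phi_{t+1}$, because $[t+1]\notin\Phi_{t+1}$. This proves (R2).

It remains to bound the values. Starting from $\bz_t$, raise each block $v\ge t+2$ to the constant $q^v$. This lowers $F$ by exactly $\frac12\sum_{v=t+2}^{n+1}q^{2v}$. Since $F^*=0$, the value $F(\bz_t)$ is at least this sum. By (R1), $\bz_0$ minimizes $F$ on its own support. Comparing it with the point whose only nonzero blocks are $-1$ and $0$, with values $q^{-1}$ and $1$, and whose pulses are zero, gives $F(\bz_0)\le\frac12\sum_{v\ge1}q^{2v}$. Therefore
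\[
\frac{F(\bz_t)}{F(\bz_0)}\ge q^{2t+2}\big(1-q^{2(n-t)}\big)\ge0.98\,(1-\exp(-3))\,q^{2t}\ge0.9\,q^{2t}.\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $\epsilon\le1/4$, then $\frac12q^{2t}>\epsilon$ whenever $t<\log(1/\epsilon)/(2\log q^{-2})$. We apply Proposition~\ref{prop:embed} twice, each time with $T$ larger than this threshold.

First use Lemma~\ref{lem:chain} with $q=1-8/\kappa\ge1/2$. Then $4\sqrt Q=\kappa$ and $\log q^{-2}\le32/\kappa$. So $\mathcal T_\tau(\kappa,\epsilon)=\Omega(\kappa\log(1/\epsilon))$ for every $\tau$.

Next let $\tau<\infty$ and $\theta=16\cdot144000\,(\tau+1)/\kappa^2$. If $\theta>0.01$, then $\kappa^2/\tau$ is bounded by a constant and the first bound suffices. Otherwise use Proposition~\ref{prop:clock} with $q^2=1-\theta$. Again $4\sqrt Q=\kappa$, and now $\log q^{-2}\le2\theta$. So $\mathcal T_\tau(\kappa,\epsilon)=\Omega((\kappa^2/\tau)\log(1/\epsilon))$.
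\end{proof}

\subsubsection*{Remembering supports does not help}

Suppose that $J_t$ is enlarged by every variable that has ever been nonzero. In the run of Proposition~\ref{prop:clock} this adds only pulses $y_u$ with $u\le t$, and none of them is a violator of $\bz_{t+1}$. In Lemma~\ref{lem:chain} it adds nothing. So (R2) still holds. The induction in Proposition~\ref{prop:embed} tracks supports exactly, and it applies unchanged. The lower bound of Theorem~\ref{thm:main} therefore holds for this variant too. The acceleration is due to variables that were freed and stayed at zero.

\subsubsection*{Scope}

Theorem~\ref{thm:main} is consistent with quadratic convergence on each fixed problem, since the hard instance depends on $\epsilon$. It shows that the onset of the quadratic phase cannot be bounded in terms of $\kappa$ and the gap. Our starting points are warm starts: $X_0$ is the exact solution for the data $X_0^{-1}-\lambda\Xi$, which differ from $S$ by $O(\eta)$. We have not proved the lower bound for a diagonal starting point, or for rules that also free variables close to violation. Its constants are large, and it makes no claim about typical data.

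\section{Other $\ell_1$-Regularized Problems}\label{sec:lasso}

Let $f(\bx)=g(\bx)+\lambda\|\bx\|_1$ with $\lambda>0$, where $g$ is convex, bounded below, and has an $L$-Lipschitz gradient. Let $\bx^*$ be a minimizer. The \emph{working-set method with memory $\tau$} forms $J_t$ as in Section~\ref{sec:method} and takes $\bx_{t+1}$ to be a minimizer of $f$ among vectors supported on $J_t$. Define $e_t$, $N_t$ and $r_t$ as before.

\begin{theorem}\label{thm:lasso}
For every $T\ge1$ this method satisfies
\[
e_{T+1}\le2L\|\bx^*\|_2^2\Big(\frac1{T^2}+\frac1{\tau T}\Big).
\]
Let $Q\ge30$ and $0<\epsilon\le1/4$. Over all $\mu$-strongly convex $g$ with $L/\mu\le Q$, and all starting points, the worst-case number of rounds to reach $e_t\le\epsilon e_0$ is $\Theta((\sqrt Q+Q/\tau)\log(1/\epsilon))$. The lower bound holds already for the Lasso.
\end{theorem}
\begin{proof}
For $t\ge1$, the point $\bx_t$ is optimal on $J_{t-1}$. Hence the vector $\mathbf v$, defined like $V$ in Lemma~\ref{lem:gap}, is a subgradient of $f$ at $\bx_t$, and $e_t\le\|\mathbf v\|_2r_t$. The point $\bx_t-\mathbf v/L$ is supported on $J_t$ and lowers $f$ by at least $\|\mathbf v\|_2^2/(2L)$. So $1/e_{t+1}-1/e_t\ge1/(2Lr_t^2)$ as long as $e_{t+1}>0$. Summing and applying the Cauchy--Schwarz inequality gives
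\[
e_{s+T+1}\le\frac{2L}{T^2}\sum_{t=s+1}^{s+T}r_t^2\qquad(s\ge0).
\]
By the disjointness in Lemma~\ref{lem:disjoint}, any $\tau$ consecutive terms sum to at most $\|\bx^*\|_2^2$. This proves the first claim. Under strong convexity they also sum to at most $2e_s/\mu$. Then $e_{s+T+1}\le4Q(1+T/\tau)e_s/T^2$, which is at most $e_s/2$ once $T\ge4\sqrt Q+16Q/\tau$.

For the lower bound, take a $(3Q/5)$-program from Lemma~\ref{lem:chain} or Proposition~\ref{prop:clock}, and rescale it as in Proposition~\ref{prop:embed}. Since $\|R\|_2\le1/4$, its Hessian has condition number at most $Q$. On the coordinates in $\mathcal I$ put $g(\bz)=F(\bz)-\lambda\sum_iz_i$. This is a strictly convex quadratic, and so a least squares loss up to a constant. Choose $\lambda$ larger than all entries of $|\nabla F|$ along the run and at the solution. The optimality conditions and free sets of the Lasso problem then coincide with those of the program at these points, so the method follows the run. Solving for $q$ in each of the two constructions gives $\Omega(\sqrt Q\log(1/\epsilon))$ and $\Omega((Q/\tau)\log(1/\epsilon))$ rounds, as in the proof of Theorem~\ref{thm:main}.
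\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Bach et~al.(2025)]{BDHM25} E.~Bach, Y.~Disser, S.~Huiberts, and N.~Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648, 2025.

\bibitem[Bach et~al.(2012)]{BJMO12} F.~Bach, R.~Jenatton, J.~Mairal, and G.~Obozinski. Optimization with sparsity-inducing penalties. \emph{Foundations and Trends in Machine Learning}, 4, 2012.

\bibitem[Banerjee et~al.(2008)]{BEA08} O.~Banerjee, L.~El~Ghaoui, and A.~d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{JMLR}, 9, 2008.

\bibitem[Clarkson(1995)]{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.

\bibitem[Fearnley(2010)]{Fea10} J.~Fearnley. Exponential lower bounds for policy iteration. In \emph{ICALP}, 2010.

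\bibitem[Friedman et~al.(2008)]{FHT08} J.~Friedman, T.~Hastie, and R.~Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 9, 2008.

\bibitem[Friedmann(2009)]{Fri09} O.~Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In \emph{LICS}, 2009.

\bibitem[Guillot et~al.(2012)]{GRRMW12} D.~Guillot, B.~Rajaratnam, B.~Rolfs, A.~Maleki, and I.~Wong. Iterative thresholding algorithm for sparse inverse covariance estimation. In \emph{NIPS}, 2012.

\bibitem[Hsieh et~al.(2013)]{HSDR13} C.-J. Hsieh, M.~A. Sustik, I.~S. Dhillon, and P.~Ravikumar. Sparse inverse covariance matrix estimation using quadratic approximation. arXiv:1306.3212, 2013.

\bibitem[Johnson and Guestrin(2018)]{JG18} T.~B. Johnson and C.~Guestrin. A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems. arXiv:1807.08046, 2018.

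\bibitem[Lee et~al.(2014)]{LSS14} J.~D. Lee, Y.~Sun, and M.~A. Saunders. Proximal Newton-type methods for minimizing composite functions. \emph{SIAM Journal on Optimization}, 24, 2014.

\bibitem[Massias et~al.(2018)]{MGS18} M.~Massias, A.~Gramfort, and J.~Salmon. Celer: a fast solver for the Lasso with dual extrapolation. In \emph{ICML}, 2018.

\bibitem[Nemirovski and Yudin(1983)]{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2004)]{Nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Scheinberg and Tang(2016)]{ST16} K.~Scheinberg and X.~Tang. Practical inexact proximal quasi-Newton method with global complexity analysis. \emph{Mathematical Programming}, 160, 2016.

\bibitem[Schurr and Szab\'o(2005)]{SS05} I.~Schurr and T.~Szab\'o. Jumping doesn't help in abstract cubes. In \emph{IPCO}, 2005.

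\bibitem[Tran-Dinh et~al.(2015)]{TKC15} Q.~Tran-Dinh, A.~Kyrillidis, and V.~Cevher. Composite self-concordant minimization. \emph{JMLR}, 16, 2015.

\bibitem[Tseng and Yun(2009)]{TY09} P.~Tseng and S.~Yun. A coordinate gradient descent method for nonsmooth separable minimization. \emph{Mathematical Programming}, 117, 2009.

\bibitem[Yuan et~al.(2012)]{YHL12} G.-X. Yuan, C.-H. Ho, and C.-J. Lin. An improved GLMNET for L1-regularized logistic regression. \emph{JMLR}, 13, 2012.

\bibitem[Zhong et~al.(2014)]{ZYDR14} K.~Zhong, I.~E.~H. Yen, I.~S. Dhillon, and P.~Ravikumar. Proximal quasi-Newton for computationally intensive $\ell_1$-regularized M-estimators. In \emph{NIPS}, 2014.
\end{thebibliography}

\end{document}
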